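\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{claim}[Theorem]{Claim}
\newtheorem{Definition}[Theorem]{Definition}
\def\eps{\varepsilon}
\renewcommand\phi{\varphi}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\rk{rk}
\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\Q{\mathbb Q}
\newcommand\F{\mathbb F}
\setlist{topsep=3pt,itemsep=1pt,parsep=0pt}

\begin{document}
\title{Private Computation over the Reals:\\ Rounds and the Borel Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an honest majority, every function on a finite domain can be computed
privately in two rounds. We study what happens when inputs, coins and
messages are real numbers, strategies are Borel measurable, and rounds are
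indexed by a countable ordinal. There are $n\ge3$ parties, and all of them
learn the value of a Borel function with finite range. For every such
function we determine, up to an additive constant, the number of rounds
needed for perfect privacy against a passive minority. It is the number of
rounds needed by a deterministic protocol with no privacy at all in which
every message is an integer. The lower bound allows correlated randomness and
a small constant statistical error. For the millionaires' problem with
fortunes from two disjoint Borel sets, the number of rounds is within three
of the least Borel rank of a separating set. Consequently no countable
ordinal bounds the round complexity of all privately computable functions.
Given a broadcast channel, the same functions can be computed with perfect
security against fewer than $n/3$ active cheaters. Under the weaker ramp
notion of privacy the hierarchy collapses: a function has a protocol exactly
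when its level sets are potentially $G_\delta$, and then three rounds suffice.

\smallskip\noindent{\sl Classification:} 94A60, 94A62, 68Q11, 03E15, 60B05
\end{abstract}


\section{Introduction}

This paper is about the amount of interaction that private computation needs
on infinite domains. On finite domains the answer is known. If the majority
is honest, every function can be computed with perfect privacy
\cite{BGW,CCD}. A constant number of rounds is enough \cite{IK}, and in fact
two rounds are \cite{ABT}. Against fewer than a third of the parties cheating
actively, four rounds suffice \cite{AKP}. Kushilevitz \cite{Kush} proved a
round hierarchy for two-party private protocols, but it disappears when a
third party or correlated randomness is available.

Infinite domains were considered by Chor and Kushilevitz \cite{CK}. They
showed that an arbitrary integer cannot be secret shared using countably many
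possible shares, while real shares do the job. Chor, Ger\'eb-Graus and
Kushilevitz \cite{CGK} studied protocols whose messages are finite strings.
They proved that a Boolean function on a countable domain can be computed
privately against single parties if and only if its communication complexity
is bounded. In particular, Yao's millionaires \cite{Yao} cannot compare two
arbitrary integers in that model. Secret sharing on general probability spaces
was developed by Dibert and Csirmaz \cite{DC} and by Csirmaz \cite{Cs}. The
latter paper shows that measurability has to be assumed, distinguishes
perfect, weakly perfect, ramp and weakly ramp schemes, and proves that the
first two types realize exactly the open access structures and the last two
exactly the $G_\delta$ ones.

A secret sharing scheme has no interaction, and only the bottom of the Borel
hierarchy appears in these characterizations. We show that interaction brings
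in the whole hierarchy, with the level measured by the number of rounds.
Section \ref{sec:def} carries the four security types over to protocols.
Throughout, there are finitely many parties, at least three; messages are
infinite bit strings; strategies are Borel; and everyone learns the value of a
Borel function $f$ with finite range. Rounds are indexed by a countable
ordinal. Without privacy one round is always enough, as an entire input fits
into a message.

Let $R(f)$ be the least number of rounds in which $f$ can be computed with
perfect privacy against every passive minority. Let $H(f)$ be the least number
of rounds of a deterministic, public conversation which finds the value of
$f$, and in which every message is an integer. Our main result, proved in
Sections \ref{sec:backward} and \ref{sec:perfect}, is
$$
   H(f)\le R(f)+1 \qquad\mbox{and}\qquad R(f)\le H(f)+2 .
$$
Thus the privacy requirement cancels the entire advantage of infinite messages
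over finite ones. Both directions reverse time: what is said first in the
conversation corresponds to the last round of the private protocol. The lower
bound needs privacy against single parties only. It also holds for weakly
perfect protocols, with arbitrary correlated randomness, and with a
statistical error which is a small constant depending on the number of
parties. One consequence of the upper bound is that every finite-valued
function of integers has a perfect protocol in three rounds.

Section \ref{sec:million} treats the millionaires' problem when the two
fortunes come from Borel sets $A$ and $B$ of reals. It has a perfect protocol
if and only if $A\cap B$ is countable. For disjoint sets the number of rounds
is within three of the least Borel rank of a set separating $A$ from $B$. So
the comparison of two numbers which are known to be different may need any
finite or countable number of rounds, up to that constant.

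In Section \ref{sec:active} the protocol is made perfectly secure against
$t<n/3$ active cheaters among $n$ parties, using broadcast and at most $t$
restarts. Section \ref{sec:ramp} shows that ramp and weakly ramp protocols
compute exactly the functions with potentially $G_\delta$ level sets, always
in three rounds. Section \ref{sec:conclusion} lists open problems.

Several ingredients have a history. Approximating an event by one which
depends on finitely many coordinates is the main tool of \cite{Cs}, where it
is applied to the recovery function. We apply it to every bit of a protocol;
privacy is what lets a party choose the approximation from its own input
alone. Computing on masked values follows Beaver \cite{Beaver}, and restarting
without a detected cheater is a standard device, see \cite{HMP}. The passage
between conversations and separating sets is an infinite version of the
argument of Karchmer and Wigderson \cite{KW}, in line with Sipser's analogy
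between Borel sets and circuits \cite{Sipser}.


\section{Definitions}\label{sec:def}

We first collect the facts about Borel sets that will be used; the reference
is \cite{Kechris}. Then we define protocols, their security types, and the
conversations mentioned above, which we call dialogues. The section ends with
the results on finite functions used in the constructions.

\subsection{Borel sets}

The number $n\ge3$ of parties is fixed. The input of party $i$ comes from a
non-empty standard Borel space $X_i$, for example a Borel set of reals. For a
party without input $X_i$ is a single point. We put $X=\prod_iX_i$, and write
$x_T=(x_i:i\in T)$ when $T$ is a set of parties. The letter $f$ always denotes
a Borel function $f:X\to Z$ where $Z$ is \emph{finite}. Its \emph{level sets}
are the sets $f^{-1}(z)$.

A family of probability measures $\sigma(y)$ is \emph{Borel} if
$y\mapsto\sigma(y)(E)$ is Borel for every Borel set $E$.

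\begin{claim}\label{claim:basic}
Let $Y$ be a standard Borel space and $J$ be a countable set.
\begin{itemize}
\item[\upshape(a)] Given countably many Borel maps $Y\to\N$, there is a Borel
isomorphism of $Y$ with a closed subset of $\N^\N$ under which each of these
maps is a coordinate.
\item[\upshape(b)] If $\sigma(y)$, $y\in Y$, is a Borel family of probability
measures on $\{0,1\}^J$ and $E\subseteq Y\times\{0,1\}^J$ is Borel with
sections $E_y$, then $y\mapsto\sigma(y)(E_y)$ is Borel.
\item[\upshape(c)] Given a Borel probability measure on $\{0,1\}^J$, every
finite-valued Borel function agrees, outside a set of arbitrarily small
measure, with a function of finitely many coordinates.
\end{itemize}
\end{claim}
\begin{proof}
(a) There is a zero-dimensional Polish topology on $Y$ with the given Borel
sets in which all the maps are continuous, and such a space is homeomorphic to
a closed subset of $\N^\N$ \cite[13.5, 7.8]{Kechris}. Append the maps as new
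coordinates. The graph of a continuous function is closed.

(b) This is \cite[17.25]{Kechris}.

(c) The sets which depend on finitely many coordinates form an algebra
generating the Borel sets, so they approximate every Borel set in measure.
\end{proof}

A \emph{box} is a set $\prod_iA_i$ where each $A_i\subseteq X_i$ is Borel. A
subset of $X$ is \emph{potentially open} if it is a countable union of boxes,
and \emph{potentially $G_\delta$} if it is a countable intersection of
potentially open sets. By Claim \ref{claim:basic}(a) this means that the set
is open, respectively $G_\delta$, in the product of suitable Polish topologies
on the $X_i$ with the given Borel sets. The terminology is Louveau's.

As usual, $\Sigma^0_1$ is the class of open sets and $\Pi^0_\xi$ consists of
the complements of $\Sigma^0_\xi$ sets. For a countable ordinal $\xi>1$, a
$\Sigma^0_\xi$ set is a countable union of sets from
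$\bigcup_{\zeta<\xi}\Pi^0_\zeta$.

\subsection{Protocols}

\begin{Definition}\upshape
A \emph{protocol of length $\alpha$}, where $\alpha$ is a countable ordinal,
has a round for each $\beta<\alpha$. Every party starts with its input and a
\emph{tape}, an infinite random bit string. The joint distribution of the
tapes does not depend on the inputs. In each round every party sends every
other party an infinite bit string over a private channel. This message is a
Borel function of the sender's input, its tape, and the messages it received
in earlier rounds. At the end every party outputs an element of $Z$, again a
Borel function of its input, tape and received messages.

The protocol is \emph{plain} if the tapes are independent. We say
\emph{with setup} to stress that their joint distribution is arbitrary.
\end{Definition}

A message can carry countably many finite or infinite strings, so countably
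many protocols can be run side by side. The protocol has \emph{error $\delta$}
for $f$ if on every input $x$, each party outputs $f(x)$ with probability at
least $1-\delta$. It is \emph{correct} if it has error $0$.

The \emph{view} of party $i$ consists of its tape and the messages it
receives. It is an element of $\{0,1\}^{J_i}$, where $J_i$ is a countable set
of bit positions. The joint distribution of the views of a coalition $T$ on
input $x$ is denoted by $\mu_{T,x}$. We write $\mu_{i,x}$ when $T=\{i\}$.

\subsection{Security requirements}

Except in Section \ref{sec:active}, all parties follow the protocol. A
\emph{simulator} for $T$ is a Borel family $S_T(x_T,z)$ of distributions on
the views of $T$, defined for all $x_T$ and all $z\in Z$. The following types
correspond to those of \cite{Cs}.

\begin{Definition}\upshape
A protocol for $f$ is \emph{$t$-private} of one of the types below if each
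coalition $T$ with $|T|\le t$ has a simulator such that, for every $x$, the
measures $\mu=\mu_{T,x}$ and $S=S_T(x_T,f(x))$ are related as follows.
\begin{description}
\item[perfect:] $\mu=S$.
\item[weakly perfect:] $S/c\le\mu\le cS$ for a constant $c$ independent of $x$.
\item[ramp:] $S/c\le\mu\le cS$ for a constant $c$ which may depend on $x$.
\item[weakly ramp:] $\mu$ and $S$ have the same null sets.
\end{description}
The \emph{round complexity} $R(f)$ is the least length of a correct, plain,
perfect, $\lfloor(n-1)/2\rfloor$-private protocol for $f$. If there is none,
$R(f)=\infty$.
\end{Definition}

Our lower bounds hold under a much weaker requirement.

\begin{Definition}\upshape
A protocol with setup is \emph{minimally private} for $f$ if there are
constants $c$, $\eps$, $\delta\ge0$ with $n\eps+\delta<1/2$, and simulators
$S_i$ for the single parties, such that the protocol has error $\delta$ and
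$$
   \mu_{i,x}(E)\le c\cdot S_i(x_i,f(x))(E)+\eps
$$
for all $i$, all $x$ and all Borel sets $E$.
\end{Definition}

Correct weakly perfect $1$-private protocols satisfy this with
$\eps=\delta=0$, and the case $c=1$ is statistical privacy. The restriction on
$\eps$ has the right order of magnitude: by handing all inputs to a randomly
chosen party, every $f$ is computed in three rounds with $c=1$, $\delta=0$ and
$\eps=1/n$.

\subsection{Dialogues}

In a dialogue all parties simultaneously announce a natural number, and repeat
this until the value of the function is clear. There is no randomness and no
privacy.

\begin{Definition}\upshape
A \emph{dialogue} is a rooted tree without infinite branches. Each inner node
$v$ has one child for every $k\in\N^n$, and carries Borel functions
$k_{v,i}:X_i\to\N$, the \emph{moves}. Leaves are labeled by elements of $Z$.
An input $x$ starts at the root and passes from $v$ to the child indexed by
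$(k_{v,1}(x_1),\dots,k_{v,n}(x_n))$. The dialogue \emph{computes} $f$ if every
$x$ arrives at a leaf labeled $f(x)$.

Leaves have \emph{rank} $0$, and the rank $\rk v$ of an inner node is the
supremum of $\rk u+1$ over its children $u$. The \emph{height} of the dialogue
is the rank of its root. $H(f)$ is the least height of a dialogue computing
$f$, and $H(f)=\infty$ if there is none.
\end{Definition}

The tree is countable, so its height is a countable ordinal. Thus
$H(f)<\infty$ does not mean that $H(f)$ is finite. The inputs which pass
through a given node form a box.

\begin{claim}\label{claim:open}
$H(f)<\infty$ if and only if the level sets of $f$ are potentially open.
\end{claim}
\begin{proof}
If a dialogue computes $f$, each level set is the union of the boxes of some
of its countably many leaves.

Conversely, suppose countably many boxes cover $X$ and $f$ is constant on each
of them. Apply Claim \ref{claim:basic}(a) to the indicator functions of their
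sides. Then each $X_i$ is closed in $\N^\N$, and $f$ is locally constant on
$X$. In step $m$ let every party announce the $m$-th coordinate of its input.
Stop as soon as $f$ takes at most one value on the inputs consistent with the
announcements. Since the $X_i$ are closed, an infinite branch would define a
point of $X$, and $f$ would be constant on no neighborhood of that point.
\end{proof}

\subsection{Finite gates}

A \emph{gate} is a function which takes an input from a finite set from each
party and gives each party an output from a finite set. We use the following
known results. The protocols in them have finitely many possible tapes and
messages.

\begin{Theorem}\label{thm:gates}
Every gate can be evaluated without error by each of the following.
\begin{itemize}
\item[\upshape(a)] {\upshape\cite{ABT}} A plain two-round protocol in which,
for $|T|<n/2$, the distribution of the view of $T$ depends only on the inputs
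and outputs of $T$.
\item[\upshape(b)] {\upshape\cite{IKMOP}} A two-round protocol with setup which
has the same property for every $T$.
\item[\upshape(c)] {\upshape\cite{AKP}} A plain four-round protocol with
broadcast which is perfectly secure, with guaranteed output delivery, against
an active rushing adversary controlling fewer than $n/3$ parties.
\end{itemize}
\end{Theorem}


\section{Running a protocol backward}\label{sec:backward}

The output of a protocol is approximately a function of finitely many received
bits. Each of those is approximately a function of finitely many earlier bits,
and so on. Which approximation is good depends on the distribution of the
sender's view. In general this distribution depends on all inputs, but in a
private protocol the sender knows enough about it from its own input. The
parties can therefore announce their approximations in a dialogue. We state
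this for arbitrary reference distributions, as it will be used three times.

\begin{Theorem}\label{thm:backward}
Consider a protocol of length $\alpha$ with setup. For each party let
$\sigma_i(x_i)$ be a Borel family of probability measures on $\{0,1\}^{J_i}$,
and let $\eta>0$. Then there are a function $g:X\to Z$ with $H(g)\le\alpha+1$,
and Borel sets $E_i(x_i)\subseteq\{0,1\}^{J_i}$ of $\sigma_i(x_i)$-measure at
most $\eta$, such that $g(x)=z$ whenever
\begin{equation}\label{eq:backward}
  \Prob(\mbox{party $1$ does not output $z$ on input $x$})
  +\sum_{i=1}^n\mu_{i,x}\big(E_i(x_i)\big)<\frac12 .
\end{equation}
\end{Theorem}
\begin{proof}
List as $p_1,p_2,\dots$ all bit positions of all messages, together with one
more position for the output of party $1$. The \emph{owner} of a message
position is its sender, and its \emph{time} is the round in which it is sent.
The output position has owner $1$ and time $\alpha$. If $p$ is owned by $i$,
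its value is $\phi_p(x_i,V_i)$, where $V_i$ is the view of $i$. Here $\phi_p$
is Borel, and the only bits of $V_i$ it reads are tape bits and bits whose
time is smaller than that of $p$.

A \emph{rule} for $p$ is a function of finitely many of these bits, with
values in $\{0,1\}$, or in $Z$ for the output position. Enumerate the
countably many rules for each position. If $p=p_m$ is owned by $i$, let
$\psi_{p,x_i}$ be the first rule $\psi$ for which the set
$$
    \{V\in\{0,1\}^{J_i}:\ \psi(V)\ne\phi_p(x_i,V)\}
$$
has $\sigma_i(x_i)$-measure at most $\eta2^{-m}$. Such a rule exists by Claim
\ref{claim:basic}(c), and its index is a Borel function of $x_i$ by Claim
\ref{claim:basic}(b). Let $E_i(x_i)$ be the union of these exceptional sets
over the positions owned by $i$. Its measure is at most $\eta$.

We define a dialogue in which every node has a finite set of \emph{pending}
positions. At the root only the output position is pending. A node with no
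pending position is a leaf. At any other node let $\beta$ be the largest time
of a pending position. Each party $i$ announces one integer, which codes the
rules $\psi_{p,x_i}$ for all pending positions $p$ of time $\beta$ that it
owns. (Use a coding in which every integer stands for such a list of rules.)
The positions of time $\beta$ then cease to be pending, and the message
positions read by the announced rules become pending.

All positions pending at a child have time less than $\beta$. Hence there is
no infinite branch, and by induction a node whose largest pending time is
$\beta$ has rank at most $\beta+1$. The height is at most $\alpha+1$.

The rules announced on the way to a leaf form a finite circuit whose inputs
are tape bits and whose output is in $Z$. The circuit is determined by the
leaf, and the distribution of the tapes is fixed. Label the leaf by the value
which the circuit takes with probability greater than $1/2$, if there is one,
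and arbitrarily otherwise. Let $g$ be the function computed by this dialogue.

Fix $x$, and run the protocol and the circuit at the leaf of $x$ on the same
tapes. If $V_i\notin E_i(x_i)$ for every $i$, then induction on time shows
that the circuit gives each of its positions the same value as the protocol
does. Under (\ref{eq:backward}) the circuit therefore outputs $z$ with
probability greater than $1/2$, and $g(x)=z$.
\end{proof}


\section{Rounds of perfect and weakly perfect protocols}\label{sec:perfect}

This section proves the main result. For the upper bound we write $f$ as a sum
over the leaves of a dialogue. Each term can be computed by a gate, in masked
form. The difficulty is to add the terms, since an infinite sum of uniformly
masked values has no meaning. We arrange the sum so that at every stage a
single party knows a finite set of terms which it is enough to add.

\begin{Theorem}\label{thm:main}
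Let $f$ be a Borel function with finite range.
\begin{itemize}
\item[\upshape(a)] If $f$ has a minimally private protocol of length $\alpha$,
then $H(f)\le\alpha+1$.
\item[\upshape(b)] If $H(f)<\infty$, then $f$ has a correct, plain, perfect,
$\lfloor(n-1)/2\rfloor$-private protocol of length at most $H(f)+2$. With
setup the protocol can be made $(n-1)$-private.
\end{itemize}
In particular, $H(f)\le R(f)+1$ and $R(f)\le H(f)+2$.
\end{Theorem}
\begin{proof}
(a) Apply Theorem \ref{thm:backward} with
\begin{equation}\label{eq:sigma}
    \sigma_i(x_i)=\frac1{|Z|}\sum_{z\in Z}S_i(x_i,z).
\end{equation}
Then $\mu_{i,x}(E_i(x_i))\le c|Z|\eta+\eps$. For $z=f(x)$ the left hand side
of (\ref{eq:backward}) is at most $\delta+n\eps+nc|Z|\eta$. If $\eta$ is small
this is below $1/2$ for all $x$ at once, and so $g=f$.

\medskip\noindent
(b) Regard $Z$ as a subset of a finite field $\F$ with more than $n$ elements.
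Fix a dialogue for $f$ with root $o$ and height $\rho=H(f)$. We may assume
$\rho\ge1$, as otherwise $f$ is constant.

\smallskip\noindent\emph{Arranging the sum.}
The \emph{leader} of the child indexed by $k\in\N^n$ is the first $i$ for
which $k_i=\max_jk_j$. For an inner node $v$, a party $i$ and $M\in\N$, let
$G(v,i,M)$ be the set of children of $v$ which have leader $i$ and $k_i=M$.
All coordinates of such a $k$ are at most $M$, so \emph{this set is finite}.
Given the input $x$, put $G(v,i)=G(v,i,k_{v,i}(x_i))$. Party $i$ knows this
set.

Let $a_v=f(x)$ if $x$ passes through $v$, and $a_v=0$ otherwise. For an inner
node $v$ put $a_{v,i}=\sum_{u\in G(v,i)}a_u$. Then
\begin{equation}\label{eq:sum}
     a_v=a_{v,1}+\dots+a_{v,n}.
\end{equation}
Indeed, if $x$ avoids $v$ then all terms vanish. Otherwise $x$ passes through
exactly one child of $v$, and this child is in $G(v,i)$ exactly when $i$ is
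its leader.

\smallskip\noindent\emph{The protocol.}
There is a \emph{mask} $r_\ell$ for every leaf $\ell$, and a mask $r_{v,i}$
for every inner node $v$ and party $i$. Each mask is the sum of $n$ summands,
one on the tape of each party. All summands are independent and uniform in
$\F$. For an inner node write $r_v=\sum_ir_{v,i}$.

In rounds $0$ and $1$ the parties evaluate the following countably many gates
side by side, using Theorem \ref{thm:gates}(a), or (b) if there is setup.
Different gates use independent randomness.
\begin{itemize}[leftmargin=3em]
\item[(G1)] For each leaf $\ell$, everyone receives $y_\ell=a_\ell+r_\ell$.
\item[(G2)] For each inner node $v$, party $i$ and $M\in\N$, party $i$ receives
$r_{v,i}-\sum_{u\in G(v,i,M)}r_u$ if $k_{v,i}(x_i)=M$, and receives $0$
otherwise.
\item[(G3)] Everyone receives $r_o$.
\end{itemize}
Each of these has finite input. In (G1) a party supplies its summand and one
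bit, which tells whether its moves agree with the path to $\ell$. The value
$a_\ell$ is the label of $\ell$ if all these bits are $1$, and is $0$
otherwise. The inputs of (G2) are finitely many summands and one bit of party
$i$. From (G2) party $i$ learns
$$
   d_{v,i}=r_{v,i}-\sum_{u\in G(v,i)}r_u .
$$

For every inner node $v$, in round $1+\rk v$ party $i$ sends to everyone
\begin{equation}\label{eq:send}
    y_{v,i}=d_{v,i}+\sum_{u\in G(v,i)}y_u ,
\end{equation}
and everyone computes $y_v=\sum_iy_{v,i}$. Children have smaller rank, so the
values $y_u$ are known in time. The output is $y_o-r_o$. The last round has
index $1+\rho$, so the length is $1+\rho+1\le\rho+2$.

\smallskip\noindent\emph{Correctness.}
Induction on the rank, using (\ref{eq:sum}), gives
\begin{equation}\label{eq:masked}
   y_{v,i}=a_{v,i}+r_{v,i},\qquad y_v=a_v+r_v .
\end{equation}
Thus the output is $a_o=f(x)$.

\smallskip\noindent\emph{Privacy.}
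Fix $x$ and a coalition $T$ of the allowed size. Some party is outside $T$, so
given the summands of $T$ the masks are independent and uniform. By (G1) and
(\ref{eq:masked}), the same holds for the family $\mathbf y$ of all values
$y_\ell$ and $y_{v,i}$.

The inputs of $T$ to the gates are determined by $x_T$ and the summands of
$T$. Its outputs from the gates are determined by $x_T$, $\mathbf y$ and
$f(x)$, since $d_{v,i}$ can be read off from (\ref{eq:send}), and
$r_o=y_o-f(x)$. Given the summands of all parties, the views of $T$ in the
different gates are independent. Each of them has a distribution determined by
the inputs and outputs of $T$ at that gate.

The simulator chooses the summands of $T$ and the family $\mathbf y$
uniformly, computes the inputs and outputs of $T$ at every gate, and samples
the views in the gates independently from these distributions. This is a Borel
procedure, and it produces exactly $\mu_{T,x}$.
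\end{proof}

Together with Claim \ref{claim:open} this also tells which functions have a
protocol at all.

\begin{Corollary}\label{cor:feasible}
For a Borel function $f$ with finite range the following are equivalent.
\begin{enumerate}
\item $R(f)<\infty$.
\item $f$ has a correct, weakly perfect, $1$-private protocol with setup.
\item $f$ has a minimally private protocol.
\item $H(f)<\infty$.
\item The level sets of $f$ are potentially open. \qed
\end{enumerate}
\end{Corollary}

If every $X_i$ is countable, the parties of a dialogue can announce their
inputs at once. So $H(f)\le1$ and $R(f)\le3$ for every $f$ and every $n$. This
is in contrast with the theorem of \cite{CGK} for finite messages.


\section{The millionaires' problem and the Borel hierarchy}\label{sec:million}

Let $A$ and $B$ be non-empty Borel sets of reals. Party $1$ holds $x_1\in A$,
party $2$ holds $x_2\in B$, and the others have no input. The function
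$m_{A,B}$ takes the value $1$ if $x_1>x_2$, and $0$ otherwise.

For disjoint $A$ and $B$, their \emph{separation rank} $\xi(A,B)$ is the least
$\xi\ge1$ such that some $\Sigma^0_\xi$ subset of $\R$ contains one of them
and is disjoint from the other. In particular, $\xi(A,\R\setminus A)$ is the
\emph{Borel rank} of $A$, the least $\xi$ with
$A\in\Sigma^0_\xi\cup\Pi^0_\xi$.

\begin{Theorem}\label{thm:million}
Let $A,B\subseteq\R$ be non-empty Borel sets.
\begin{itemize}
\item[\upshape(a)] If $A\cap B$ is countable, then $R(m_{A,B})<\infty$.
Otherwise $m_{A,B}$ has no minimally private protocol.
\item[\upshape(b)] If $A$ and $B$ are disjoint, then
$R(m_{A,B})\le\xi(A,B)+3$, and the length $\alpha$ of every minimally private
protocol for $m_{A,B}$ satisfies $\xi(A,B)\le\alpha+3$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) We use Corollary \ref{cor:feasible}. The points off the diagonal are
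covered by the products of two disjoint rational intervals, and $m_{A,B}$ is
constant on each such box. If $A\cap B$ is countable, add the diagonal points
of $A\times B$ as one-element boxes. If it is uncountable, then in any
countable cover some box contains two points $(a,a)$ and $(b,b)$ with $a>b$.
This box also contains $(a,b)$, so the function is not constant on it.

\medskip\noindent
(b) By Theorem \ref{thm:main} it is enough to show
$$
   H(m_{A,B})\le1+\xi(A,B) \qquad\mbox{and}\qquad \xi(A,B)\le H(m_{A,B})+2 .
$$

For the first inequality we prove by induction on $\xi$ that if a
$\Sigma^0_\xi$ set $U$ contains one of the two input sets and misses the
other, then there is a dialogue of height at most $1+\xi$. By symmetry assume
$A\subseteq U$. If $\xi=1$, party $1$ announces a rational open interval which
contains $x_1$ and lies in $U$. Then party $2$ announces on which side of this
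interval $x_2$ is. The height is $2$.

If $\xi>1$, write $U=\bigcup_jP_j$ where $P_j\in\Pi^0_{\xi_j}$ and
$\xi_j<\xi$. Party $1$ announces the first $j$ with $x_1\in P_j$. The
complement of $P_j$ is a $\Sigma^0_{\xi_j}$ set which contains $B$ and misses
$A\cap P_j$. By induction the dialogue can be finished with height at most
$1+\xi_j$. The whole dialogue has height at most
$\sup_j(1+\xi_j+1)\le1+\xi$.

For the second inequality take any dialogue computing $m_{A,B}$. Consider only
the nodes through which some input passes, and let $A_v\times B_v$ be the box
of such a node $v$. We prove by induction on the rank that there are sets
$$
    U_v\in\Sigma^0_{\rk v+2}\qquad\mbox{and}\qquad P_v\in\Pi^0_{\rk v+2},
$$
both containing $A_v$ and missing $B_v$. At the root this is the required
inequality.

At a leaf the function is constant and there are no ties. So all of $A_v$ lies
on one side of all of $B_v$, and an open or closed half-line contains $A_v$
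and misses $B_v$. A half-line belongs to both $\Sigma^0_2$ and $\Pi^0_2$.

At an inner node the moves split $A_v$ into countably many non-empty pieces
$A^j$, and $B_v$ into countably many non-empty pieces $B^l$. Each
$A^j\times B^l$ is the box of a child $u(j,l)$. Put
$$
    U_v=\bigcup_j\bigcap_lP_{u(j,l)},\qquad
    P_v=\bigcap_l\bigcup_jU_{u(j,l)} .
$$
The set $\bigcap_lP_{u(j,l)}$ contains $A^j$ and misses $B_v$. The set
$\bigcup_jU_{u(j,l)}$ contains $A_v$ and misses $B^l$. Hence $U_v$ and $P_v$
contain $A_v$ and miss $B_v$. Every child $u$ satisfies $\rk u+2\le\rk v+1$,
so the inner intersections are in $\Pi^0_{\rk v+1}$ and the inner unions are
in $\Sigma^0_{\rk v+1}$. Therefore $U_v$ and $P_v$ are in the stated classes.
\end{proof}

Every countable ordinal $\xi\ge1$ is the Borel rank of a non-empty proper
subset of $\R$ \cite[22.4]{Kechris}. This gives a round hierarchy.

\begin{Corollary}\label{cor:hierarchy}
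For every countable ordinal $\alpha$ there is a Borel set $A\subset\R$ such
that $R(m_{A,\R\setminus A})\le\alpha+7$, while $m_{A,\R\setminus A}$ has no
minimally private protocol of length at most $\alpha$.
\end{Corollary}
\begin{proof}
Take $A$ of Borel rank $\alpha+4$.
\end{proof}

The finite levels are witnessed by explicit sets. For $k\ge2$ index the
ternary digits of a point of the Cantor set by $\N^k$. The points satisfying
$$
   \exists j_1\,\forall j_2\,\exists j_3\cdots\quad
   \mbox{the digit at $(j_1,\dots,j_k)$ is $0$}
$$
form the standard complete $\Sigma^0_k$ set, whose Borel rank is $k$. Comparing
a member of this set with a non-member therefore has round complexity between
$k-3$ and $k+3$.


\section{Protocols secure against active adversaries}\label{sec:active}

In this section the parties also have a broadcast channel. An
\emph{adversary} controls a fixed set $T$ of at most $t$ parties and chooses
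their messages by a randomized Borel strategy. In each round it may first read
what the honest parties send to $T$. Malformed messages are read as default
values.

An \emph{ideal adversary} is a randomized Borel procedure which, given $x_T$,
chooses inputs $x'_i\in X_i$ for $i\in T$, is told the value $z$ of $f$ on
these and the honest inputs, and then outputs a view. A protocol is
\emph{perfectly $t$-secure} if every adversary has an ideal adversary with the
following property. On every input, the view of the adversary and the outputs
of the honest parties have the same joint distribution as the view produced by
the ideal adversary and $(z,\dots,z)$.

\begin{Theorem}\label{thm:active}
There is an absolute constant $C$ such that the following hold for
$1\le t<n/3$ and every Borel function $f$ with finite range.
\begin{itemize}
\item[\upshape(a)] If $f$ has a perfectly $t$-secure protocol of length
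$\alpha$, then $H(f)\le\alpha+1$.
\item[\upshape(b)] If $H(f)<\infty$, then $f$ has a plain perfectly $t$-secure
protocol with broadcast. It consists of at most $t+1$ passes, each of length
at most $H(f)+C$. A new pass is started only when a new cheater has been
identified.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) The case $T=\emptyset$ shows that the protocol is correct. Consider the
adversary which controls party $i$ and follows the protocol. Let $S_i(x_i,z)$
be the distribution of the view produced by its ideal adversary when it is
told $z$, whichever input it has chosen. Then
$\mu_{i,x}\le\sum_zS_i(x_i,z)=|Z|\,\sigma_i(x_i)$, with $\sigma_i$ as in
(\ref{eq:sigma}). Theorem \ref{thm:backward} with $\eta<1/(2n|Z|)$ gives
$g=f$.

\medskip\noindent
(b) We keep the notation of the proof of Theorem \ref{thm:main}(b).

\smallskip\noindent\emph{The vault.}
We first show that the parties may use an incorruptible \emph{vault} with two
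operations. A party can \emph{deposit} an element of $\F$. An agreed function
of finitely many deposits can be \emph{revealed} to one party or to all. In
four rounds the vault performs either countably many deposits or countably
many reveals.

Both operations are implemented by gates, evaluated by Theorem
\ref{thm:gates}(c). The deposit gate takes from the depositor a polynomial
over $\F$ of degree at most $t$, and gives the parties its values at $n$ fixed
distinct non-zero points. An honest depositor uses a random polynomial whose
constant term is the deposit. The reveal gate takes from each party its shares
of the relevant deposits, corrects up to $t$ errors in each sharing, and
evaluates the function. The correction is possible since $n>3t$.

Call one evaluation of a gate a \emph{session}. In a deposit by a corrupted
party the honest parties have no input. They always end with the values of a
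polynomial of degree at most $t$, and its constant term is by definition the
deposit. In every other session the outputs are determined by the honest
inputs. By perfect security, for each fixed strategy the distribution of the
adversary's view in such a session depends on the honest inputs only through
the outputs of $T$.

This remains true when countably many sessions run side by side. For a partial
transcript $\theta$ between $T$ and the honest parties in one session, let
$p(\theta)$ be the probability that the honest parties send their part of
$\theta$ when they are fed the adversary's part. This is the probability of
$\theta$ under a fixed strategy, so it depends on the honest inputs only
through the outputs of $T$. Now fix the honest inputs of all sessions and the
coins of the adversary, and condition on all transcripts so far. By induction
on the four rounds, the honest tapes of different sessions stay independent,
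each conditioned on its own transcript. Hence the next honest messages to $T$
have a product distribution determined by the functions $p$. The guarantees on
the honest outputs also persist, as in a finite error-free protocol they hold
for all possible tapes and all messages of the adversary.

Consequently any real adversary is reproduced exactly by an adversary in the
vault model which plays the honest side of every session itself. In an honest
deposit it shares $0$; the shares of $T$ are uniform whatever the deposit is.
In a corrupted deposit it follows the protocol, recovers the element from the
honest shares, and deposits it. In a reveal it first obtains the outputs of
$T$ from the vault, and then uses any valid sharings which give these outputs.
So it is enough to construct a perfectly $t$-secure protocol in the vault
model.

\smallskip\noindent\emph{One pass.}
By Claim \ref{claim:basic}(a) we may assume that $X_i$ is closed in $\N^\N$
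and that every move $k_{v,i}$ is a coordinate.
\begin{enumerate}
\item For all $m,M\in\N$, party $i$ deposits $e_{i,m,M}$, which is $1$ if the
$m$-th coordinate of $x_i$ is $M$, and $0$ otherwise. All parties deposit
their summands of the masks. In the same way they create independent uniform
\emph{tokens} $\tau_{i,m}\in\F^\N$, to which everyone contributes a summand.

\item The vault reveals to all whether each of the following conditions holds:
$e_{i,m,M}\in\{0,1\}$; $e_{i,m,M}\,e_{i,m,M'}=0$ for $M\ne M'$; and
$\prod_{m<|s|}e_{i,m,s(m)}=0$ for every finite sequence $s$ which has no
extension in $X_i$. Next it reveals $e_{i,m,M}\,\tau_{i,m}$ to party $i$,
entry by entry, for all $m$ and $M$. Party $i$ broadcasts its tokens. Finally
the vault reveals the tokens to all, and they are compared with the broadcast.

\item The vault performs (G1) and (G2), reading the moves from the deposits.

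\item The values $y_{v,i}$ are broadcast in the order of ranks, as in
(\ref{eq:send}).

\item For all $v$, $i$, $M$ the vault reveals to all whether
$$
   e\cdot\Big(y_{v,i}-r_{v,i}-\sum_{u\in G(v,i,M)}(y_u-r_u)\Big)=0 .
$$
Here $e$ is the deposit which asserts $k_{v,i}(x_i)=M$, and the $y$'s are the
public values from steps 3 and 4.

\item The vault reveals $r_o$ to all, and the output is $y_o-r_o$.
\end{enumerate}
If a test concerning party $i$ fails in step 2 or step 5, the pass ends after
that step and the party playing the role of $i$ is \emph{caught}. The next
pass uses fresh randomness. In it the input space of every caught party is
replaced by one default point, and the first party not yet caught takes over
its role in steps 1--5. Honest parties fail no test. So at most $t$ passes are
abandoned.

\smallskip\noindent\emph{Correctness.}
Suppose that for some $i$ and $m$ all deposits $e_{i,m,M}$ are zero. Then the
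adversary has no information on $\tau_{i,m}$, and broadcasts it correctly with
probability $0$. Hence, almost surely, if step 2 is passed then the deposits
of each party specify exactly one sequence $x'_i\in\N^\N$. All its initial
segments extend to points of $X_i$, and $X_i$ is closed, so $x'_i\in X_i$. If
step 5 is passed too, then all broadcast values satisfy (\ref{eq:send}) for
the input $x'$. Therefore $y_o-r_o=f(x')$.

\smallskip\noindent\emph{Simulation.}
What the adversary sees in steps 1 and 2 does not depend on the honest inputs
or on the honest summands of the masks. Condition on this part of its view and
on its coins. Then $x'$ is fixed, and the masks are independent and uniform.
So are the values $y_\ell$ and $d_{v,i}$: if finitely many of them are listed
by increasing rank, each contains a mask which does not occur in the earlier
ones.

In step 3 the adversary learns the $y_\ell$ and the $d_{v,i}$ of its own
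roles. In step 4 an honest $y_{v,i}$ is the sum of $d_{v,i}$ and a term
determined by $x'_i$ and earlier public values. This $d_{v,i}$ has had no
effect on anything the adversary has seen before. Thus, in each round, the
honest broadcasts are independent and uniform given the adversary's view so
far. The adversary can compute the results of step 5 on its own. By
transfinite induction on the rounds, the distribution of its view and deposits
before step 6, in all passes together, does not depend on the honest inputs.
At limit stages we use that a distribution on a countable product is
determined by its finite marginals.

The ideal adversary runs the protocol with default inputs for the honest
parties until step 6 is reached. It then submits $x'_T$, is told $z$, and
shows $y_o-z$ as the value of $r_o$. By the above, this gives the required
joint distribution.
\end{proof}


\section{Functions computed by ramp and weakly ramp protocols}\label{sec:ramp}

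The only difference between weakly perfect and ramp protocols is whether the
constant may depend on the input. This difference enlarges the class of
computable functions, and it removes the round hierarchy.

\begin{Theorem}\label{thm:ramp}
For a Borel function $f$ with finite range the following are equivalent.
\begin{enumerate}
\item $f$ has a correct, plain, ramp, $\lfloor(n-1)/2\rfloor$-private protocol
of length $3$.
\item $f$ has a correct, weakly ramp, $1$-private protocol with setup, of any
countable length.
\item The level sets of $f$ are potentially $G_\delta$.
\item There are functions $f_m:X\to Z$ with $H(f_m)\le1$ such that for every
$x$ we have $f_m(x)=f(x)$ for all but finitely many $m$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Statement 1 is a special case of 2. We prove the other three implications of
the cycle.

\medskip\noindent$2\Rightarrow3$:
Apply Theorem \ref{thm:backward} with the measures (\ref{eq:sigma}) and
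$\eta=1/m$, obtaining $g_m$ and $E^m_i(x_i)$. Fix $x$. The measure $\mu_{i,x}$
is absolutely continuous with respect to $\sigma_i(x_i)$, so
$\mu_{i,x}(E^m_i(x_i))\to0$ as $m\to\infty$. Hence $g_m(x)=f(x)$ for all large
$m$, and
$$
    f^{-1}(z)=\bigcap_l\bigcup_{m\ge l}g_m^{-1}(z).
$$
The sets $g_m^{-1}(z)$ are potentially open by Claim \ref{claim:open}.

\medskip\noindent$3\Rightarrow4$:
By Claim \ref{claim:basic}(a) we may assume that each $X_i$ is closed in
$\N^\N$ and that the level sets are $G_\delta$ in $X$. There are finitely many
of them, so they are also $F_\sigma$. Cover $X$ by closed sets
$C_1,C_2,\dots$ such that $f$ is constant on each. Let $N_m(x)$ be the set of
inputs which agree with $x$ in the first $m$ coordinates of every party. Let
$f_m(x)$ be the value of $f$ on the first $C_j$ which meets $N_m(x)$. The
parties can announce these coordinates in one step, so $H(f_m)\le1$. If $C_j$
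is the first set containing $x$, then for large $m$ the neighborhood $N_m(x)$
misses the closed set $C_1\cup\dots\cup C_{j-1}$. For such $m$ we have
$f_m(x)=f(x)$.

\medskip\noindent$4\Rightarrow1$:
Let $Z\subseteq\F$ and $q=|\F|$. For each $m$, party $i$ picks independent
uniform elements $u_{m,i},u'_{m,i}\in\F$. Put
$$
   \nu_m=\Big(\sum_iu_{m,i}\Big)\Big(\sum_iu'_{m,i}\Big),\qquad
   w_m=f_m(x)+\nu_m .
$$
The noise $\nu_m$ is $0$ with probability $(2q-1)/q^2$, and takes each other
value with probability $(q-1)/q^2$. The ratio of these numbers is greater than
$1$ and at most $3$.

As a function of the extended inputs $(x_i,u_{m,i},u'_{m,i})$, the value $w_m$
has a dialogue of height at most $1$. The parties compute all the $w_m$ side
by side in three rounds, using Theorem \ref{thm:main}(b) with independent
randomness. They output the element which has the largest limiting frequency
among the $w_m$. By the law of large numbers this is $f(x)$ almost surely.

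The view of a minority $T$ can be sampled exactly from $x_T$, the elements
picked by $T$, and the sequence $(w_m)$. The $\nu_m$ are independent of each
other and of the elements picked by $T$. The simulator, given $z=f(x)$, does
the same sampling with $z+\nu_m$ in place of $w_m$. The two product
distributions differ in $L$ factors, where $L$ is the finite number of indices
with $f_m(x)\ne f(x)$. So each is at most $3^L$ times the other. The common
sampling step preserves these inequalities, and the protocol is ramp with
$c=3^L$.
\end{proof}

\begin{Corollary}
The millionaires' problem $m_{\R,\R}$ has a correct, plain, ramp protocol in
three rounds which is private against every minority. The function which tells
whether the difference of two reals is rational has no correct weakly ramp
$1$-private protocol, even with setup.
\end{Corollary}
\begin{proof}
One level set of $m_{\R,\R}$ is open and the other is closed, so both are
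$G_\delta$.

The second statement follows from a well-known category argument. Suppose
$$
   \{(x_1,x_2):x_1-x_2\in\Q\}=\bigcap_m\bigcup_jA_{m,j}\times B_{m,j}
$$
with Borel sides. By the Baire property there is a dense $G_\delta$ set
$Y\subseteq\R$ in which every $B_{m,j}\cap Y$ is relatively open. Intersecting
its rational translates, we may assume $Y+\Q=Y$. For $a\in Y$, taking the
section at $x_1=a$ shows that $a+\Q$ is $G_\delta$ in $Y$, hence in $\R$. But
a countable dense subset of $\R$ is not $G_\delta$.
\end{proof}


\section{Conclusion}\label{sec:conclusion}

For Borel protocols computing a finite-valued function, the four security
types split in the same way as they do for secret sharing in \cite{Cs}. The
two stronger types correspond to open sets and the two weaker ones to
$G_\delta$ sets. The new feature is the cost in rounds. Ramp privacy never
needs more than three. Perfect privacy needs as many as a public conversation
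in integers, up to an additive constant, and for the millionaires' problem on
disjoint sets this number is essentially a Borel rank. The lower bounds rest
on measurability, and we do not claim any consequence for the efficiency of
protocols on finite domains.

Several questions remain. When $H(f)$ is finite, Theorem \ref{thm:main} leaves
at most four possible values for $R(f)$. Is there a variant of dialogues which
gives the exact value?

In Theorem \ref{thm:active} the cheaters can force $t+1$ passes. Can
guaranteed output be achieved in $H(f)+O(1)$ rounds? The tokens in that proof
have error exactly zero, which has no finite counterpart. Can infinite tokens
also give perfect security, with broadcast, for all $t<n/2$?

Finally, the range of $f$ was finite so that the simulators could be averaged
in (\ref{eq:sigma}). When the range is infinite, a part of the output released
early can guide the later rounds. Information then flows forward through the
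output and backward through the approximations. What replaces $H(f)$ as the
measure of round complexity in that case?


\end{document}
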